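# Anticipating Concept Drift in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparator moves along an unknown combination of $n$ known bounded functions of time. In each round, a learner takes one step of a black-box optimizer that shrinks its distance to the comparator by a fixed factor $\rho<1$. We bound the number of inaccurate rounds per digit of accuracy, allowing no dependence on the dimension. This cost is polynomial in $n$ for every uniformly convex norm if $\rho<1/2$. The threshold is sharp: in one norm equivalent to the Euclidean norm, the cost is linear for all $\rho<1/2$ and exponential for all $\rho>1/2$. In $\ell_p$ with $1\le p<\infty$, it is $n^{\max(1,p/2)}$ up to logarithms for every $\rho$, while in $\ell_\infty$ it is exponential. In $\ell_1$, every method that extrapolates linearly from its iterates, including momentum, pays an exponential cost. A coordinatewise rule, which is not computationally efficient, pays a nearly linear one.

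## 1 Introduction

A method that converges to a fixed optimum lags behind a moving one unless it anticipates the motion [HW13]. Dereziński and Bhaskar [DB] proposed learning that motion from the method's own iterates, and proved that an idealized momentum update converges under linear drift. They tested the idea against an adversarial optimizer, required only to shrink the distance to the comparator by a fixed factor. They also asked about other drift families and about time stamps.

We analyze this adversarial model for drift spanned by any $n$ functions of the time stamp, in general norms. Such norms arise naturally: value iteration contracts in $\ell_\infty$, and PageRank iteration contracts in $\ell_1$. Our measure is the *time constant* $\tau$: as $\epsilon\to0$, about $\tau\ln(1/\epsilon)$ rounds have error above $\epsilon$. For fixed $\rho$, we prove the following.

| Infinite-dimensional space | Contraction factor | Optimal time constant |
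|---|---|---|
| Hilbert space | any | $\Theta(n)$ |
| any space with an equivalent $q$-uniformly convex norm | $\rho<1/2$ | $O(n^{q/2})$, sharp for $\ell_q$ |
| a renorming $X_*$ of $\ell_2$ | $\rho<1/2$ | $\Theta(n)$ |
| the same space $X_*$ | $\rho>1/2$ | $2^{\Theta(n)}$ |
| $\ell_p$, $1\le p<\infty$ | any | $n^{\max(1,p/2)}$, up to $O(\log^2 n)$ |
| $\ell_\infty$ | any | $2^{\Theta(n)}$ |
| $\ell_1$, linear extrapolation only | any | $2^{\Theta(n)}$ |

The upper bounds allow arbitrary time stamps and also hold in finite dimension. The lower bounds already hold for regular time stamps and sinusoids of known frequencies, but they need unbounded dimension.

In Euclidean space, internal-model methods track drift with $n$ known modes [BCZ24, VB26]. The rate limits known for linear methods on quadratics correspond to a time constant linear in $n$ [VB25, WPS25]. In general norms, plain iteration has an error bound proportional to the speed of the drift [BD18]. The exact tracking scheme of [DCG+23] uses Jacobians and the velocity of the underlying parameter. We know of no earlier result on how the norm governs the cost of black-box anticipation.

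## 2 Background

Let $X$ be a real Banach space with norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean norms. The comparator is
$$\theta_t=W\phi_t,$$
where $W:\mathbb R^n\to X$ is an unknown linear map with $\|We_j\|\le1$ for all $j$. The features $\phi_t$ satisfy $|\phi_t|\le 1$ and are otherwise arbitrary.

In round $t$ the learner sees $\phi_t$, predicts $x_t$, and receives the *answer* $y_t=G_t(x_t)$. As in [DB, Section 5], the only assumption on the optimizer is
$$\|G_t(x)-\theta_t\|\le\rho\|x-\theta_t\|,\qquad 0<\rho<1. \tag{1}$$
The step length therefore reveals the error up to constants:
$$(1-\rho)\|x_t-\theta_t\|\le\|x_t-y_t\|\le2\|x_t-\theta_t\|. \tag{2}$$

Let $M(\epsilon)=\#\{t:\|x_t-\theta_t\|>\epsilon\}$. The optimal time constant $\tau_X(n,\rho)$ is the infimum of those $\tau$ for which some learner, possibly randomized, achieves
$$\limsup_{\epsilon\to0}\frac{M(\epsilon)}{\ln(1/\epsilon)}\le\tau$$
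almost surely on every instance. A finite time constant implies $\|x_t-\theta_t\|\to0$.

A *span method* always predicts in the linear span of its earlier answers, with coefficients chosen in any way. Examples, when started at zero, are the average momentum method of [DB], Anderson acceleration, and all scalar linear filters.

We use two geometric notions.

- $X$ has *convexity exponent* $q\in[2,\infty)$ if, for some $D,\mu>0$, it has a norm with $\|x\|\le\|x\|_\circ\le D\|x\|$ and
$$\Big\|\frac{x+y}2\Big\|_\circ^q+\mu\Big\|\frac{x-y}2\Big\|_\circ^q\le\frac{\|x\|_\circ^q+\|y\|_\circ^q}2. \tag{3}$$
Every uniformly convex space has such an exponent [Pis75].
- $X$ *contains $\ell_q^d$ uniformly* if for every $d$ there is a linear map $\iota:\mathbb R^d\to X$ with $\|v\|_q\le\|\iota v\|\le2\|v\|_q$. For $q=2$, every infinite-dimensional space does [Dvo61].

Without drift, (1) gives the same rate in every norm. Does that remain true when the drift has to be learned?

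## 3 Proposed Algorithms

All our learners are built from players of a *margin game*. A linear map $E:\mathbb R^N\to X$ with $\|Ee_j\|\le1$ is hidden. In each round the player sees a unit vector $c_t\in\mathbb R^N$, predicts $x_t$, and receives $y_t$ with
$$\|y_t-Ec_t\|\le\rho\|x_t-Ec_t\|,\qquad\|x_t-y_t\|>1-\rho.$$
For a deterministic player, let $L(N)$ be the largest number of rounds for which this can continue.

### 3.1 Three players

**Hull player.** Store pairs $(v_i,z_i)$ with $\|Ev_i-z_i\|\le1$, initially $(e_j,0)$. Write $c_t=\sum a_iv_i$ with $g=\sum|a_i|$ minimal, and predict $\sum a_iz_i$. The error is at most $g$, so the new pair $(c_t,y_t)/(\rho g)$ is valid. Store it.

**Minimum-norm player.** Predict $E_tc_t$, where $E_t$ minimizes $F(E')=\sum_j\|E'e_j\|_\circ^q$ subject to
$$\|E'c_s-y_s\|\le\frac{\rho}{1-\rho}\|x_s-y_s\|\qquad(s<t). \tag{4}$$
This is a convex program. It follows maximum-margin learning [LL02] and the use of uniform convexity in Mirror Descent [SST11].

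**Coordinatewise player.** In $\ell_p$, run the following scalar rule on each coordinate separately. It combines the multiplicative update of [CMS07] with a defensive choice of prediction [VTS05], at all scales at once.

Take a countable set of experts $u$, each announcing $u_t\in\mathbb R$ before round $t$. Give them lengths $\ell(u)\ge1$ with $\sum e^{-\ell(u)}\le1$. Fix an integer $k\ge3$ and $\eta,\delta\in(0,1/3)$. Set $\pi_u=\delta e^{-\ell(u)}$, and give the remaining mass $\pi_0\ge1-\delta$ to an extra expert that always announces zero.

For a scale $\sigma>0$, define the test
$$\chi_t(\sigma,u,x)=\mathbf 1\{|[x/\sigma]-u_t|>k\},$$
where $[\cdot]$ rounds toward zero. Starting from $w_0\equiv1$, choose $x_t$ to minimize
$$J_t(x)=\int_0^\infty\sum_u\pi_u\,w_{t-1}(\sigma,u)\big(\chi_t(\sigma,u,x)-\chi_t(\sigma,u,0)\big)\,d(\sigma^p).$$
After seeing $y_t$, update
$$w_t(\sigma,u)=w_{t-1}(\sigma,u)\big(1+\eta\chi_t(\sigma,u,x_t)-\eta\chi_t(\sigma,u,y_t)\big).$$
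Section 4.2 specifies the experts and parameters.

### 3.2 From a player to a learner

**One accuracy level.** Fix $\zeta\in(0,1)$. The following *tracker* either predicts or passes. It uses determinant doubling, as in [AK08, WY22].

The tracker stores pairs $(\psi_i,z_i)$ with $\|W\psi_i-z_i\|\le1$, initially $(e_j,0)$ for $j\le n$. Let $\Psi$ and $Z$ have these columns, and put $\Sigma=\Psi\Psi^\top$ and $E=W\Psi-Z$. Given $\phi_t\ne0$, compute
$$r=(\phi_t^\top\Sigma^{-1}\phi_t)^{1/2},\qquad c=\Psi^\top\Sigma^{-1}\phi_t/r.$$
Then $|c|=1$ and $\theta_t=r(Zc+Ec)$. Pad $c$ and $E$ with zeros to $N=6n$ entries and columns.

1. If $r\le\zeta$, *pass* and report the center $rZc$, which is within $\zeta\sqrt{6n}$ of $\theta_t$. If $\phi_t=0$, pass with center $0$.
2. Otherwise obtain the player's prediction $\xi$ for $c$, predict $x=r(Zc+\xi)$, and receive $y$.
3. If $\|x-y\|\le(1-\rho)r$, store $(\phi_t/r,y/r)$, which is valid by (1) and (2). The player forgets this round. Otherwise give the player the answer $y/r-Zc$.
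4. When $6n$ pairs are stored, end the *phase*. Keep the $n$ pairs whose $\psi_i$ have the largest absolute determinant, and restart the player.

**All levels.** Run trackers $j=1,2,\dots$ with $\zeta_j=2^{-2^j}$, and let $R_j=\zeta_j\sqrt{6n}$. In round $t$, begin with $j=1$.

- If tracker $j$ passes with center $o_j$, move to tracker $j+1$. If $j=t$, play $o_j$ instead.
- If tracker $j>1$ predicts $x$ with $\|x-o_{j-1}\|\ge2R_{j-1}/\rho$, give it the simulated answer $o_{j-1}$ and ask it again.
- Otherwise play its prediction and give it the real answer.

## 4 Analysis

Implied constants may depend on $\rho,p,q,D,\mu$, but not on $n$ or the dimension.

**Theorem 1.** *In the model of Section 2, a deterministic learner achieves $M(\epsilon)\le\tau\ln(2n/\epsilon)$ for all $\epsilon\in(0,1)$ on every instance, with:*

*(a) $\tau=2^{O(n)}$ in every space, by a span method;*

*(b) $\tau=O(n^{q/2})$ if $X$ has convexity exponent $q$ and $\rho<1/2$, and $\tau=O(n)$ in Hilbert space for every $\rho$;*

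*(c) $\tau=O(n^{\max(1,p/2)}\log^2(2n))$ in $\ell_p$ or $\ell_p^d$, for $1\le p<\infty$ and every $\rho$.*

**Theorem 2.** *The following hold as $n\to\infty$, even when the features are known sinusoids at integer times and each $G_t$ is a $\rho$-Lipschitz map fixed in advance.*

*(a) Suppose $X$ contains $\ell_q^d$ uniformly. For every $\rho$, we have $\tau_X(n,\rho)=\Omega(n^{q/2})$ if $2\le q<\infty$, and $\tau_X(n,\rho)=2^{\Omega(n)}$ if $q=\infty$.*

*(b) There is a renorming $X_*$ of $\ell_2$, with $|x|/\sqrt2\le\|x\|\le\sqrt5|x|$, such that $\tau_{X_*}(n,\rho)=2^{\Omega(n)}$ for every $\rho>1/2$.*

*(c) For every $\rho$, span methods need time constant $\Omega(n^{p/(2p-2)})$ in $\ell_p$ for $1<p<2$, and $2^{\Omega(n)}$ in $\ell_1$.*

Together these give the table in Section 1.

### 4.1 The reduction and the first two players

**Lemma 1.** *The learner of Section 3.2 has $M(\epsilon)=O\big((n+L(6n))\ln(2n/\epsilon)\big)$.*

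*Proof.* Within a phase, the rounds given to the player form a margin game for the current $E$, because earlier vectors $c$ vanish on columns added later. A phase therefore has at most $5n+L(6n)$ predictions.

Each newly stored $\psi$ satisfies $\psi^\top\Sigma^{-1}\psi=1$, so it doubles $\det\Sigma$. By the Cauchy–Binet formula, step 4 loses a factor of at most
$$\binom{6n}n\le(6^6/5^5)^n<16^n.$$
A completed phase thus multiplies $\det\Sigma$ by at least $2^n$. Initially $\det\Sigma=1$. Since $|\psi_i|\le1/\zeta$, Hadamard's inequality gives $\det\Sigma\le\zeta^{-2n}$ at the start of every phase. Hence tracker $j$ makes at most $(5n+L(6n))(1+2^{j+1})$ predictions.

Simulated answers satisfy (1), since
$$\|o_{j-1}-\theta_t\|\le R_{j-1}\le\rho\|x-\theta_t\|.$$
They are included in this count, so every round terminates.

A prediction actually played by tracker $j>1$ has error at most $3R_{j-1}/\rho$. Let $j^*$ be the least index with $3R_{j^*}/\rho\le\epsilon$. An error above $\epsilon$ requires either $t<j^*$ or a prediction by a tracker $j\le j^*$. Since $2^{j^*}=O(\ln(2n/\epsilon))$, summing the counts proves the lemma. ∎

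*Proof of Theorem 1(a).* Let $P$ be the convex hull of the hull player's vectors $\pm v_i$, so that $g$ is the gauge of $c_t$ with respect to $P$. The new vector $v=c_t/(\rho g)$ has gauge $1/\rho$.

Put $\lambda=(1-\rho)/(1+\rho)$. The new hull contains $(1-\lambda)v+\lambda P$, whose points have old gauge at least $(1-\lambda)/\rho-\lambda=1$. The volume therefore grows by a factor of at least $1+\lambda^N$.

By (2), $g>(1-\rho)/2$, so $P$ stays inside the Euclidean ball of radius $2/(\rho(1-\rho))$. Initially it contains the ball of radius $N^{-1/2}$. Thus
$$L(N)\le\lambda^{-N}N\log_2\frac{2\sqrt N}{\rho(1-\rho)}.$$
Apply Lemma 1. All predictions and centers are linear combinations of real answers, so this is a span method. ∎

*Proof of Theorem 1(b).* By (1) and (2), the hidden $E$ satisfies (4), so $F(E_t)\le ND^q$. The minimum exists because (3) makes minimizing sequences Cauchy.

Let $\Delta=E_{t+1}-E_t$. The midpoint of $E_t$ and $E_{t+1}$ is feasible at time $t$, so (3) gives
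$$F(E_{t+1})-F(E_t)\ge\mu2^{1-q}F(\Delta).$$
The new constraint and Hölder's inequality give
$$1-2\rho\le\Big(1-\frac\rho{1-\rho}\Big)\|x_t-y_t\|\le\|\Delta c_t\|\le N^{1/2-1/q}F(\Delta)^{1/q}.$$
Summing over rounds,
$$L(N)\le\frac{(2D)^q}{\mu(1-2\rho)^q}\,N^{q/2}.$$

In Hilbert space, the set $\{\theta:\|\theta-y\|\le\rho\|\theta-x\|\}$ is a ball, at distance at least $\|x-y\|/2$ from $x$. Use it in place of (4). The same argument with $q=2$ then works for every $\rho$. Lemma 1 finishes both cases. ∎

### 4.2 The coordinatewise player

For $\rho\ge 1/2$, constraint (4) no longer excludes the current prediction. We instead need to predict almost as accurately as the answer, which arrives only afterwards.

**Lemma 2.** *Let $1\le p<\infty$ and $\gamma>1$. For suitable $k,\eta,\delta$, depending only on $p$ and $\gamma$, the scalar rule is well defined. For all $T$, all answers $y_t$ and all $\theta\in\mathbb R^T$, it satisfies*
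$$\sum_{t\le T}|x_t-\theta_t|^p\le\gamma\sum_{t\le T}|y_t-\theta_t|^p+C_{p,\gamma}\int_0^{\|\theta\|_\infty}H(\sigma)\,d(\sigma^p).$$
*Here $H(\sigma)$ is the minimum of $T$ and the lengths of all experts $u$ with $\max_{t\le T}|u_t-\theta_t/\sigma|\le1$.*

*Proof.* The integrand of $J_t(x)$ is bounded and vanishes for $\sigma>|x|$. By dominated convergence, $J_t$ is continuous. At scales above all earlier $|x_s|$ and $|y_s|$, the weights still equal $1$. Separating the zero expert from the others gives
$$J_t(x)\ge\big((1-\delta)(k+1)^{-p}-\delta\big)|x|^p-C_t,$$
with $C_t$ independent of $x$. For small $\delta$, a minimizer therefore exists.

Let $\Phi_t(\sigma)=\sum_u\pi_uw_t(\sigma,u)$. The choice of $x_t$ ensures
$$\int(\Phi_t-\Phi_{t-1})\,d(\sigma^p)=\eta\big(J_t(x_t)-J_t(y_t)\big)\le0.$$
Consequently,
$$\int(\Phi_T-1)\,d(\sigma^p)\le0. \tag{5}$$

Put $a=\ln(1+\eta)$ and $b=-\ln(1-\eta)$, and define
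$$A(\sigma)=\#\{t:|x_t-\theta_t|>(k+2)\sigma\},\qquad B(\sigma)=\#\{t:|y_t-\theta_t|>(k-2)\sigma\}.$$
Suppose $u$ is uniformly within $1$ of $\theta/\sigma$. Its test equals $1$ on at least $A(\sigma)$ predictions and at most $B(\sigma)$ answers. For $\chi,\chi'\in\{0,1\}$ we have $1+\eta\chi-\eta\chi'\ge(1+\eta)^\chi(1-\eta)^{\chi'}$. Hence
$$aA(\sigma)-bB(\sigma)\le\ln w_T(\sigma,u)\le\ln(1/\pi_u)+\Phi_T(\sigma)-1.$$

Let $S=\|\theta\|_\infty$ and $Y=\max_t\max(|x_t|,|y_t|)$. We bound $aA-bB-(\Phi_T-1)$ at each scale.

- For $\sigma<S$, it is at most $H(\sigma)+\ln(1/\delta)$. If $H(\sigma)=T$, this follows from $aA\le T$ and $\ln(1/\delta)\ge1$.
- For $S\le\sigma\le Y$, it is at most $2\delta$, using the zero expert.
- For $\sigma>\max(S,Y)$, it is at most $0$, since $A=0$ and $\Phi_T=1$.

Write $\mathcal A=\sum|x_t-\theta_t|^p$ and $\mathcal B=\sum|y_t-\theta_t|^p$, and let $I$ be the integral in the statement. Since $H\ge1$, we have $I\ge S^p$. Integrating over scales and using (5),
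$$\frac{a\mathcal A}{(k+2)^p}-\frac{b\mathcal B}{(k-2)^p}\le\big(1+\ln(1/\delta)\big)I+2\delta Y^p.$$
Also $Y^p\le2^p(I+\mathcal A+\mathcal B)$. Choose $\eta$ small and $k$ large so that $\frac ba\big(\frac{k+2}{k-2}\big)^p<\gamma$. Then choose $\delta$ small enough to absorb the last term. ∎

*Proof of Theorem 1(c).* Fix a horizon $T\ge2$ for the margin game. Our experts encode lists of corrections, as in [BPS09].

An expert is a nonempty word in the letters $0$, $\pm e_j$ ($j\le N$) and $\pm c_s$ ($s\le T$). In round $t$, it sums its letters, omitting those $\pm c_s$ with $s>t$, and announces the inner product of this sum with $c_t$. Give each letter length $\Lambda=\ln(2(2N+2T+1))$. Then $\sum e^{-\ell(u)}\le1$.

Let $w\in\mathbb R^N$ be one row of $E$, so that this coordinate of the target is $\langle w,c_t\rangle$. Put $\bar p=\min(p,2)$ and $v=w/\sigma$. We build a word that follows $\langle v,c_t\rangle$ within $1$.

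1. Subtract $\sum_j[v_j]e_j$ from $v$. This takes at most $\|v\|_{\bar p}^{\bar p}$ letters. The remainder $v'$ satisfies $|v'|^2\le\sum_j\min(1,v_j^2)\le\|v\|_{\bar p}^{\bar p}$.
2. In round $t$, while $|\langle v',c_t\rangle|>1$, subtract the appropriately signed $c_t$ from $v'$. Each subtraction lowers $|v'|^2$ by more than $1$.

Only scales $\sigma\le|w|\le\|w\|_{\bar p}$ enter Lemma 2. At these scales,
$$H(\sigma)\le\min\big\{T,\;3\Lambda(\|w\|_{\bar p}/\sigma)^{\bar p}\big\}.$$
For $p\le2$, the integral in Lemma 2 is therefore at most $(1+3\Lambda\ln T)\|w\|_p^p$. For $p>2$, it is at most
$$\frac{3\Lambda p}{p-2}|w|^p\le\frac{3\Lambda p}{p-2}N^{p/2-1}\|w\|_p^p.$$

Over all rows, $\sum\|w\|_p^p=\sum_j\|Ee_j\|_p^p\le N$. Each prediction does belong to $\ell_p$: sum Lemma 2 over coordinates at horizon $t$, with the last answer replaced by $Ec_t$.

Choose $\gamma>1$ with $\gamma\rho^p<1$, and suppose the game lasts $T$ rounds. Summing Lemma 2 over coordinates and using the contraction property gives
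$$(1-\gamma\rho^p)\sum_{t\le T}\|x_t-Ec_t\|_p^p=O\big(N^{\max(1,p/2)}\ln^2(N+T)\big).$$
By (2), every term in the sum exceeds $((1-\rho)/2)^p$. This is impossible when $T$ is a sufficiently large constant times $N^{\max(1,p/2)}\ln^2(2N)$. For that choice $L(N)<T$, and Lemma 1 applies. ∎

### 4.3 Lower bounds

We use nearly orthogonal features, a device known from lower bounds in reinforcement learning [DKWY20, LSW20]. The case $q=\infty$ of Theorem 2(a) adapts that idea directly.

**Features.** Let $h=\lfloor n/2\rfloor$, and draw $\omega_1,\dots,\omega_h$ independently and uniformly from the multiples of $2\pi/m$ in $[0,2\pi)$. Set
$$\phi_t=h^{-1/2}(\cos\omega_it,\sin\omega_it)_{i\le h},$$
padded with a zero if $n$ is odd. These unit vectors have period $m$, and
$$\langle\phi_s,\phi_t\rangle=K(t-s),\qquad K(l)=\frac1h\sum_i\cos\omega_il.$$
For $0<l<m$, Hoeffding's inequality gives $\Pr(|K(l)|>s)\le2e^{-hs^2/2}$, and hence $\mathbb E|K(l)|^q=O(h^{-q/2})$. For any fixed $\kappa>0$, we can therefore choose the frequencies so that
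$$\big\|(K(l))_{0<l<m}\big\|_q\le\kappa, \tag{6}$$
with $m=\Omega(n^{q/2})$ for $2\le q<\infty$, and $m=2^{\Omega(n)}$ for $q=\infty$.

**Blocks.** A *block* with parameters $(a,R,B)$ and risk $\delta$ is a finitely supported random linear map $V:\mathbb R^n\to X$, together with random vectors $y_1,\dots,y_m$. For all $t\le m$ and $x\in X$, it must satisfy
$$\|V\phi_t\|\le B,\qquad\|y_t-V\phi_t\|\le a,\qquad\Pr\big(\|x-V\phi_t\|<R\mid y_1,\dots,y_{t-1}\big)\le\delta.$$

**Lemma 3.** *Suppose $a<\rho R$, and blocks of arbitrarily small risk exist with uniformly bounded maps $V$. Then $\tau_X(n,\rho)\ge cm$, where $c>0$ depends only on $a,R,B,\rho$.*

*Proof.* Choose $\lambda\in(0,1/2]$ with $a+2B\lambda\le\rho(R-2B\lambda)$. Take independent blocks $(V_b,y_{b,\cdot})$, $b\ge0$, whose risks satisfy $m\sum\delta_b\le1/2$. Set $W=\sum_b\lambda^bV_b$. Rescaling all blocks by one constant, we may assume $\|We_j\|\le1$.

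For $t=bm+s$ with $1\le s\le m$, define
$$\bar y_t=\sum_{b'<b}\lambda^{b'}V_{b'}\phi_t+\lambda^by_{b,s},\qquad r_t=\lambda^b(R-2B\lambda).$$
Later blocks contribute a vector of norm at most $2B\lambda^{b+1}$ to $\theta_t$. Thus $\|\bar y_t-\theta_t\|\le\rho r_t$, and
$$G_t(x)=\theta_t+\min\Big\{1,\frac{\|x-\theta_t\|}{r_t}\Big\}(\bar y_t-\theta_t)$$
is $\rho$-Lipschitz and fixes $\theta_t$. It returns $\bar y_t$ whenever $\|x-\theta_t\|\ge r_t$.

Run the learner on the answers $\bar y_t$. Its prediction in round $t$ depends only on its random seed, the earlier blocks, and $y_{b,1},\dots,y_{b,s-1}$. Hence $\Pr(\|x_t-\theta_t\|<r_t)\le\delta_b$.

With probability at least $1/2$, this happens in no round. The simulated run then coincides with the real one, and every error is at least $r_t$. On this event,
$$\liminf_{\epsilon\to0}\frac{M(\epsilon)}{\ln(1/\epsilon)}\ge\frac m{\ln(1/\lambda)}.$$
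By Fubini's theorem, some fixed instance has this property with positive probability. ∎

*Proof of Theorem 2(a).* Use (6) with $\kappa=\rho/7$. Take independent random signs $\beta_{j,i}$ for $j\le m$ and $i\le Q$, and set
$$V\phi=\iota\Big(\big(Q^{-1/q}\beta_{j,i}\langle\phi_j,\phi\rangle\big)_{j,i}\Big).$$
Obtain $y_t$ from $V\phi_t$ by keeping only the entries with $j=t$. It reveals only the signs $\beta_{t,\cdot}$, and we may take $a=2\kappa$ and $B=4$.

Given $y_1,\dots,y_{t-1}$, two independent copies of $\beta_{t,\cdot}$ differ in at least $Q/3$ places with probability tending to $1$ as $Q\to\infty$. The corresponding values of $V\phi_t$ are then at least $2/3$ apart. So every open ball of radius $R=1/3$ has conditional probability tending to zero, uniformly in its center. Since $a<\rho R$, Lemma 3 applies. ∎

*Proof of Theorem 2(b).* We construct answers that nearly halve the distance to the comparator while being orthogonal to it in the Euclidean sense.

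Use (6) with $q=\infty$ and $\kappa=1/2$, and let $Q>2m$ be prime. For a polynomial $f$ of degree less than $m$ over $\mathbb F_Q$, let $u_f\in\mathbb R^{Q^2}$ be $Q^{-1/2}$ times the indicator of its graph. Then
$$|u_f|=1,\qquad0\le\langle u_f,u_g\rangle\le m/Q\quad(f\ne g).$$
Adjoin to $\mathbb R^n\otimes\mathbb R^{Q^2}$ further orthonormal vectors $b_{t,i}$, for $t\le m$ and $i\in\mathbb F_Q$. Put
$$v_{t,f}=\phi_t\otimes u_f-b_{t,f(t)}.$$
Define $X_{n,Q}$ by taking as its unit ball the convex hull of all $\pm v_{t,f}$ and the Euclidean ball of radius $1/\sqrt5$. Then $|x|/\sqrt2\le\|x\|\le\sqrt5|x|$. Let $X_*$ be the $\ell_2$-sum of these spaces over all $n\ge2$ and all such $Q$. It satisfies the same inequalities.

Choose $f$ uniformly, and set $V\phi=\phi\otimes u_f$ and $y_t=b_{t,f(t)}$. This gives $a=1$ and $B=\sqrt5$. We show that for every $R<2$, the risk tends to zero as $Q\to\infty$.

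Consider $z=2\phi_t\otimes u_f+b_{t,f(t)}$. We have $|z|=\sqrt5$ and
$$\langle z,v_{s,g}\rangle=2K(t-s)\langle u_f,u_g\rangle-\mathbf 1\{s=t,\ g(t)=f(t)\}.$$
This lies in $[-1,1]$ in each of the three possible cases:

- if $s\ne t$, because $|K(t-s)|\le1/2$;
- if $s=t$ and $g(t)=f(t)$, because $0\le\langle u_f,u_g\rangle\le1$;
- if $s=t$ and $g(t)\ne f(t)$, because $2m/Q\le1$.

Thus $z$ has dual norm at most $1$, and
$$\|V\phi_t-x\|\ge2-\langle z,x\rangle.$$
It suffices to consider $x\in X_{n,Q}$, since projection onto this summand does not increase distances. We may also assume $|x|\le4$, since otherwise the distance is at least $3/\sqrt2>2$.

Given $f(1),\dots,f(t-1)$, the value $f(t)$ is uniform. Let $f',z'$ be conditionally independent copies of $f,z$. With probability $1-1/Q$ we have $f(t)\ne f'(t)$, and then $|\langle z,z'\rangle|\le4m/Q$. Always $|\langle z,z'\rangle|\le5$. Conditionally, Cauchy–Schwarz gives
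$$\mathbb E\langle z,x\rangle^2=\langle\mathbb E\,z\otimes z,\;x\otimes x\rangle\le|x|^2\big(\mathbb E\langle z,z'\rangle^2\big)^{1/2}\le16\sqrt{25/Q+16m^2/Q^2}.$$
By Markov's inequality, the risk tends to zero. For $\rho>1/2$, choose $R\in(1/\rho,2)$ and apply Lemma 3. ∎

*Proof of Theorem 2(c).* Use (6) with the conjugate exponent $q=p/(p-1)\in(2,\infty]$ and $\kappa=\rho/4$. In $\ell_p^n\oplus_p\ell_p^m$, set
$$V\phi=(h^{1/2-1/p}\phi,\,0),\qquad y_t=(h^{1/2-1/p}\phi_t,\,\kappa e_t).$$
Here $a=\kappa$ and $B=\sqrt2$. The functional
$$z=\Big(h^{1/p-1/2}\phi_t,\;-\kappa^{-1}\sum_{s<t}K(t-s)e_s\Big)$$
vanishes on $y_1,\dots,y_{t-1}$ and equals $1$ on $V\phi_t$. Each of its two parts has $\ell_q$-norm at most $1$. So $V\phi_t$ is at distance at least $R=1/2$ from the span of the earlier answers.

Repeat the construction of Lemma 3 with copies of $(V,y)$ on disjoint coordinates. On the coordinates of the current copy, a span method predicts within the span of that copy's earlier answers. By induction, its error is at least $r_t$ in every round. ∎

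## 5 Examples and Extensions

**One step or two.** In $X_*$ with $\rho=0.7$, the optimal time constant is exponential in $n$. Applying $G_t$ twice per round gives the factor $0.49$ and makes it linear. Parallel tracks, as in the Two Track method of [DB], do not have this effect. The union bound in Lemma 3 accommodates any fixed number of simultaneous queries.

**Classical spaces.** Let $q_X$ be the infimum of the Rademacher cotypes of an infinite-dimensional space $X$. By the Maurey–Pisier theorem [MP76], $X$ contains $\ell_{q_X}^d$ uniformly. Every space without finite cotype therefore has an exponential time constant.

If martingale differences in $X$ are unconditional (the UMD property), then $q_X<\infty$, and cotype $q$ implies martingale cotype $q$. This in turn gives convexity exponent $q$ [Pis75]. For every such space,
$$\tau_X(n,\rho)=n^{q_X/2+o(1)}\qquad(\rho<1/2).$$
For the Schatten classes with $1<p<\infty$, the inequalities of [BCL94] give exactly $\Theta(n^{\max(1,p/2)})$ when $\rho<1/2$. The exponent $\max(1,p/2)$ also appears in embeddings of subspaces of $L_p$ [BLM89] and in active regression [MMWY22].

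**Approximate drift.** Suppose only that $\|\theta_t-W\phi_t\|\le\Delta$, for a known $\Delta\in(0,1)$. Fix $\rho'\in(\rho,1)$, and run a learner from Theorem 1 for $\rho'$, with its constant $\tau$. Discard all rounds with $\|x_t-y_t\|\le6\Delta/(\rho'-\rho)$. By (2), these have error $O(\Delta)$.

In every other round, $e=\|x_t-W\phi_t\|$ exceeds $2\Delta/(\rho'-\rho)$, so
$$\|y_t-W\phi_t\|\le\rho e+2\Delta\le\rho'e.$$
These rounds form a valid instance whose errors all exceed $\Delta$. Hence all but $\tau\ln(2n/\Delta)$ rounds have error $O(\Delta)$, with a constant depending only on $\rho$ and $\rho'$.

**Polynomial and oscillating drift.** Suppose the features obey a known linear recurrence of order $n$, with roots in the closed unit disc. Linear drift, $\phi_t=(1,t)$, is an example. Dividing round $t$ by $\max(1,|\phi_t|)$ puts it in our model.

Split the rounds before $t$ into windows of $n$ consecutive rounds. By Theorem 1, some window has all rescaled errors at most a constant times $e^{-t/(n\tau)}$. By (2), the learner can identify such a window. Extrapolating its answers with the recurrence gives a forecast of $\theta_t$, kept separately from the query $x_t$, with error $\mathrm{poly}(t)\,e^{-t/(n\tau)}$.

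Several questions remain open. We have not determined the time constant of $X_*$ at $\rho=1/2$, removed the logarithms in Theorem 1(c), or made its coordinatewise rule efficient. The lower bounds use general contractions in high dimension, so additional structure in a particular optimizer may allow faster tracking.

## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

[BCL94] K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115, 1994.

[BCZ24] N. Bastianello, R. Carli, and S. Zampieri. Internal model-based online optimization. *IEEE Trans. Autom. Control*, 69(1), 2024.

[BD18] A. Bernstein and E. Dall'Anese. Asynchronous and distributed tracking of time-varying fixed points. arXiv:1804.09768, 2018.

[BLM89] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

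[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[CMS07] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 66, 2007.

[DB] M. Dereziński and B. N. Bhaskar. Anticipating concept drift in online learning. Manuscript.

[DCG+23] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo. Time-varying convex optimization: A contraction and equilibrium tracking approach. arXiv:2305.15595, 2023.

[DKWY20] S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

[Dvo61] A. Dvoretzky. Some results on convex bodies and Banach spaces. In *Proc. Int. Symp. Linear Spaces*, 1961.

[HW13] E. Hall and R. Willett. Dynamical models and tracking regret in online convex programming. In *ICML*, 2013.

[LL02] Y. Li and P. Long. The relaxed online maximum margin algorithm. *Mach. Learn.*, 46, 2002.

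[LSW20] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

[MMWY22] C. Musco, C. Musco, D. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*, 2022.

[MP76] B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.*, 58, 1976.

[Pis75] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

[SST11] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

[VB25] B. Van Scoy and G. Bianchin. Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512, 2025.

[VB26] B. Van Scoy and G. Bianchin. Convex synthesis of first-order methods for time-varying smooth strongly convex optimization. arXiv:2604.09926, 2026.

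[VTS05] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[WPS25] A. X. Wu, I. R. Petersen, and I. Shames. A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking. arXiv:2508.21335, 2025.

[WY22] D. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.
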